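\documentclass[aps,prl,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Single-Qubit Corrections to Freeness:\\
An Elementary Proof in the Semiclassical Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Altland, Divi, Micklitz and Rezaei found that coupling one qubit to a
Haar-random Floquet environment changes the free-probability relation between
two-point functions and the spectral form factor at leading order. We replace
their semiclassical path integral by a short proof, based on Schur's lemma, the
Laplacian of the unitary group, and one integration by parts. For observables
with vanishing environment trace and coupling rates $\gamma\le 1/4$, we obtain
their formulas with error bounds. In dimension $D$, the errors are small
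compared with the form factor for $1\ll t\ll D/\sqrt{\ln D}$. They are also small
compared with the constant late-time correction when $1\ll\gamma^{-1}\ll t$ and
$\gamma t^3\ln t\ll D^2$.
\end{abstract}

\maketitle

\emph{Free probability}~\cite{Voiculescu} ties the dynamics of a maximally
random quantum system to its spectrum. In the simplest instance, the two-point
function of traceless observables is, to leading order, their static overlap
times the spectral form factor. Physical systems consist of distinguishable
parts, and one would like to know how much of this structure the relation
tolerates.

Altland, Divi, Micklitz and Rezaei~\cite{ADMR} found that one weakly coupled
qubit is already too much. It produces a correction as large as the form factor,
which tends to a constant after the qubit has relaxed. Their derivation, built
on Ref.~\cite{AKM}, starts from a Grassmann path integral, applies the
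color--flavor transformation~\cite{Zirnbauer}, and expands to quadratic order in
the resulting matrix fields, at large dimension and weak coupling. The result is
tested numerically, but the neglected terms are not bounded. We know of no other
derivation. The general tools for such averages, Weingarten
calculus~\cite{CS,CDC} and second-order freeness~\cite{MSS}, rest on a
classification of permutations and are usually applied at fixed time, whereas
the relaxation time diverges at weak coupling.

Here we prove the formulas of Ref.~\cite{ADMR}, at weak coupling and for times
well below the Heisenberg time, without auxiliary fields, saddle points, or sums
over permutations. There are three steps. A trace of the evolution operator is
nearly an eigenfunction of the Laplacian, which turns form factors into
correlation functions of the qubit alone. An integration by parts shows that
these can be computed one period at a time. Finally, symmetry identifies the
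correction to freeness with a sum of three spin-resolved form factors. The
Supplemental Material below proves the auxiliary estimates.

\medskip
\textit{Model:---}On $\mathbb C^n\otimes\mathbb C^2$, with $n\ge2$ and total
dimension $D=2n$, one period of the evolution is
\begin{equation}
U=e^{-iH}(u\otimes 1),\qquad H=W\otimes\sigma^++W^\dagger\otimes\sigma^- .
\end{equation}
Here $\sigma^\pm=(\sigma_1\pm i\sigma_2)/2$, and $u$ is Haar distributed on
$\mathrm U(n)$. The matrix $W$ is independent of $u$ and has independent circular
complex Gaussian entries with $\E|W_{\mu\nu}|^2=\gamma/n$. (In Ref.~\cite{ADMR},
$n=D_0$ and $\gamma=g^2/2$.) The ensemble has the following symmetry:
\begin{equation}\label{sym}
\text{the law of $U$ is invariant under conjugation by }v\otimes\sigma_\lambda,
\qquad v\in\mathrm U(n),\quad \lambda=0,1,2,3 .
\end{equation}
Indeed, $v$ conjugates both $u$ and $W$, while $\sigma_3$ sends $W$ to $-W$ and
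$\sigma_1$ sends $W$ to $W^\dagger$.

We count $\sigma_0=1$ as a Pauli matrix, omit identity factors, and call
$1\otimes x$ a \emph{qubit operator}. Put $\av X=D^{-1}\tr X$ and
$\|X\|=\av{X^\dagger X}^{1/2}$. The normalized partial trace over the
environment is $\PP X=\sum_\lambda\av{\sigma_\lambda X}\sigma_\lambda$. With
$B_t=U^tBU^{-t}$, the form factor and the correction to freeness are
\begin{equation}
K(t)=\E|\av{U^t}|^2,\qquad \Delta(t)=\E\av{AB_t}-K(t)\av{AB}.
\end{equation}
All constants implied by $O(\cdot)$ are absolute, and we abbreviate
\[
\tau=\min(t,\gamma^{-1}),\qquad \epsilon_t=t^2\ln(2t)/D^2 .
\]

\medskip\noindent
\textbf{Theorem.} \emph{Let $0<\gamma\le1/4$, and let $1\le t\le D/16$ be an
integer. Let $A,B$ be fixed operators with $\PP B=0$, normalized so that
$\|A\|,\|B\|\le1$. Then}
\begin{align}
K(t)&=\frac{t}{D^2}\left(1+2e^{-\gamma t}+e^{-2\gamma t}\right)
 +O\!\left(\frac{1+t^2/D+t\epsilon_t}{D^2}\right),\label{K}\\
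\Delta(t)&=2\sum_{(ijk)}F_{ijk}(t)\av{A\sigma_kB\sigma_k}
 +O\!\left(\frac{1+\tau t/D+t\epsilon_t}{D^2}\right),\label{Delta}
\end{align}
\emph{where $(ijk)$ runs over $(123),(231),(312)$, and}
\begin{equation}\label{F}
F_{231}=F_{312}=\frac{(1-e^{-\gamma t})^2}{\gamma D^2},\qquad
F_{123}=\frac{1-e^{-2\gamma t}}{2\gamma D^2}-\frac{te^{-\gamma t}}{D^2}.
\end{equation}

\medskip
The main terms are Eqs.~(4)--(6) of Ref.~\cite{ADMR}. Both errors are
$o(t/D^2)$ for $1\ll t\ll D/\sqrt{\ln D}$, uniformly in $\gamma\le 1/4$. Of the
tracelessness conditions imposed there, we need only $\PP B=0$.

\medskip
\textit{Form factor:---}We compute $K=K_0$ together with its spin-resolved
versions,
\[
K_\kappa(t)=\E|\av{\sigma_\kappa U^t}|^2,\qquad \kappa=0,1,2,3 .
\]
The matrix units $E_{\mu\nu}$ of the environment satisfy
\begin{equation}\label{units}
\sum_{\mu\nu}E_{\mu\nu}XE_{\nu\mu}=n\,\PP X,\qquad
\sum_{\mu\nu}|\tr(E_{\mu\nu}X)|^2
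=n\sum_\lambda\av{\sigma_\lambda X\sigma_\lambda X^\dagger}.
\end{equation}
(For $X=\sum_\lambda X_\lambda\otimes\sigma_\lambda$, both sides of the second
identity equal $4\sum_{\mu\nu}|(X_0)_{\mu\nu}|^2$.) Differentiating along
$u\mapsto ue^{sX}$ with $X$ anti-Hermitian, and extending complex linearly to
$X=E_{\mu\nu}$, defines derivatives $\partial_{\mu\nu}$ with
\begin{equation}\label{der}
\partial_{\mu\nu}U=UE_{\mu\nu},\qquad
\partial_{\mu\nu}U^\dagger=-E_{\mu\nu}U^\dagger,\qquad
\E_u\,\partial_{\mu\nu}f=0 .
\end{equation}
The last identity is the invariance of Haar measure. Write
$|\nabla f|^2=\sum_{\mu\nu}|\partial_{\mu\nu}f|^2$, and say that $f$ has
\emph{charge} $q$ if $f(e^{i\theta}u)=e^{iq\theta}f(u)$.

The first lemma is read off from the spectrum of the Laplacian. That traces of
powers are approximate eigenfunctions is also the basis of
Refs.~\cite{Fulman,DS}.

\medskip\noindent
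\textbf{Lemma 1.} \emph{Let $f$ be a polynomial of charge $q$ and degree at most
$\ell\le n/4$ in the entries of $u$ and $\bar u$. Then}
\[
\text{(a)}\quad
\operatorname{Var}_uf\le\frac{2\,\E_u|\nabla f|^2}{n\max(|q|,1)},\qquad\qquad
\text{(b)}\quad
\E_u|f|^2=\bigl(1+O(\ell/n)\bigr)\frac{\E_u|\nabla f|^2}{n\ell}
\quad\text{if }q=\ell\ge1 .
\]

The second lemma says that the qubit evolves almost as if $U$ were drawn afresh
in every period. For an environment that really is redrawn, as in
Ref.~\cite{FC}, this factorization follows from independence.

\medskip\noindent
\textbf{Lemma 2.} \emph{Let $T_s(X)=x_sUXU^\dagger y_s$, where $x_s,y_s$ are
Pauli matrices. For $\gamma\le1/4$ and $1\le t\le D/16$, as linear maps on the
qubit operators,}
\[
\E(T_t\cdots T_1)=(\E T_t)\cdots(\E T_1)+O(\epsilon_t).
\]

These averaged maps preserve the qubit operators, by Eq.~\eqref{sym}. The same
symmetry makes a single period diagonal in the Pauli basis, and a Taylor
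expansion (see the Supplemental Material) gives its eigenvalues:
\begin{equation}\label{eta}
\E\,U\sigma_\lambda U^\dagger=\eta_\lambda\sigma_\lambda,\qquad \eta_0=1,\qquad
\eta_\lambda=1-\gamma_\lambda+O(\gamma^2),\qquad
(\gamma_0,\dots,\gamma_3)=(0,\gamma,\gamma,2\gamma).
\end{equation}

Now take $f=\tr(\sigma_\kappa U^t)$, whose degree and charge both equal $t$. By
Eq.~\eqref{der}, $\partial_{\mu\nu}f=\tr(E_{\mu\nu}X)$ with
$X=\sum_{a=1}^tU^{t-a}\sigma_\kappa U^a$. Apply Lemma~1(b) and Eq.~\eqref{units}
at fixed $W$, and then average over $W$. Since both sides are nonnegative, the
relative error survives the average:
\begin{equation}\label{four}
D^2K_\kappa=\frac{1+O(t/D)}{t}\sum_{a,b=1}^t\sum_\lambda
\E\av{\sigma_\lambda\,U^{t-a}\sigma_\kappa U^a\,\sigma_\lambda\,
U^{-b}\sigma_\kappa U^{b-t}} .
\end{equation}
Each summand is $\E\av{\sigma_\lambda T_t\cdots T_1(\sigma_\lambda)}$, with
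$x_a=y_b=\sigma_\kappa$ and all other $x_s,y_s$ equal to $1$. By Lemma~2 we may
evaluate it period by period.

Write $\sigma_\lambda\sigma_\kappa\propto\sigma_{\lambda\cdot\kappa}$ and
$\sigma_\kappa\sigma_\lambda\sigma_\kappa=\chi_{\lambda\kappa}\sigma_\lambda$,
where $\chi_{\lambda\kappa}=\pm1$. The evolving operator is proportional to
$\sigma_{\lambda\cdot\kappa}$ during the $s=|a-b|$ periods between the two
insertions, and to $\sigma_\lambda$ during the other $t-s$. The sum over
$\lambda$ is therefore $G_\kappa(s)+O(\epsilon_t)$, where
\[
G_\kappa(s)=\sum_\lambda\chi_{\lambda\kappa}\,
\eta_\lambda^{\,t-s}\eta_{\lambda\cdot\kappa}^{\,s}.
\]
The substitution $\lambda\to\lambda\cdot\kappa$ shows that
$G_\kappa(s)=G_\kappa(t-s)$. We may thus replace $|a-b|$ by $a-b$ modulo $t$.
Each residue occurs $t$ times, so
\begin{equation}\label{discrete}
D^2K_\kappa=\bigl(1+O(t/D)\bigr)\sum_{s=0}^{t-1}G_\kappa(s)+O(t\epsilon_t).
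\end{equation}
Explicitly, for cyclic $(ijk)$,
\[
G_0(s)=1+\eta_1^t+\eta_2^t+\eta_3^t,\qquad
G_k(s)=\eta_k^s+\eta_k^{t-s}-\eta_i^s\eta_j^{t-s}-\eta_i^{t-s}\eta_j^s .
\]
Replacing $\eta_\lambda$ by $e^{-\gamma_\lambda}$, and the sum over $s$ by an
integral, costs $O(1)$; see Eq.~\eqref{cont}. For $\kappa=0$ this proves
Eq.~\eqref{K}. For $\kappa=k$ the integral is
\[
2\int_0^t\left(e^{-\gamma_ks}-e^{-\gamma_is-\gamma_j(t-s)}\right)ds
=2D^2F_{ijk}(t),
\]
which is $O(\tau)$. Hence
\begin{equation}\label{Kk}
D^2K_k(t)=2D^2F_{ijk}(t)+O(1+\tau t/D+t\epsilon_t).
\end{equation}

\medskip
\textit{Correlation function:---}No further dynamical calculation is needed. We
expand in an operator basis, a device also used to relate correlation functions
to form factors in Refs.~\cite{CHLY,YGC}. Let $Q_0=1,Q_1,\dots,Q_{n^2-1}$ be an
orthonormal basis of environment operators for the norm $\|\cdot\|$, and write
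\[
U^t=\sum_{a,\lambda}z_{a\lambda}\,Q_a\otimes\sigma_\lambda .
\]
Under the conjugations in Eq.~\eqref{sym}, the eight spaces
$\mathbb C1\otimes\sigma_\lambda$ and
$\{\text{traceless matrices}\}\otimes\sigma_\lambda$ are irreducible and pairwise
inequivalent. By Schur's lemma, the matrix $\E\,z_{a\lambda}\bar z_{b\kappa}$ is
diagonal, and its diagonal is constant on each of these spaces. For $a=0$ its
value is $K_\lambda$. For $a\ne0$ call it $p_\lambda\ge0$. Since $\|U^t\|=1$, we
have $\sum_\lambda p_\lambda\le1/(n^2-1)$.

The sum $\sum_aQ_aBQ_a^\dagger$ does not depend on the orthonormal basis, so it
equals $n^2\PP B=0$ by Eq.~\eqref{units}. Thus
$\sum_{a\ne0}Q_aBQ_a^\dagger=-B$, and
\[
\E B_t=\sum_\lambda(K_\lambda-p_\lambda)\,\sigma_\lambda B\sigma_\lambda .
\]
Pairing with $A$ and using $|\av{A\sigma_\lambda B\sigma_\lambda}|\le1$ gives
\begin{equation}\label{exact}
\Bigl|\Delta(t)-\sum_{k=1}^3K_k(t)\av{A\sigma_kB\sigma_k}\Bigr|
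\le\frac1{n^2-1}.
\end{equation}
Together with Eq.~\eqref{Kk}, this proves Eq.~\eqref{Delta} and completes the
proof of the theorem.\hfill$\square$

\medskip
The two conclusions of Ref.~\cite{ADMR} follow in the double-scaled limit used
there, $D\to\infty$ and $\gamma\to0$, provided that $\gamma\gg\sqrt{\ln D}/D$.
Up to the logarithm, this is the condition that $\gamma$ be large compared with
the level spacing. Take, for example, $A=B=Z\otimes\sigma_3$ with $Z$ traceless,
Hermitian and unitary. The main term of $\Delta$ is then $2F_{123}-4F_{231}$.
If $\gamma t\to1$, then $\Delta/K\to-0.785\ldots$, so the free relation fails
at leading order. If $\gamma t\to\infty$ while $\gamma t^3\ln t\ll D^2$, a window
which our condition on $\gamma$ makes nonempty, then
\[
K(t)=\frac{t}{D^2}\bigl(1+o(1)\bigr),\qquad
\Delta(t)=-\frac{3}{\gamma D^2}\bigl(1+o(1)\bigr).
\]
The form factor has reached the ergodic ramp, but a constant correction remains.

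\medskip
\textit{Summary and Discussion:---}The one-loop form factor and the two-loop
correlation function of Ref.~\cite{ADMR} both come from Eq.~\eqref{four}. For
$\kappa=0$, it is a quantitative version of the semiclassical rule that the form
factor is the ramp times a return probability~\cite{AIS,WS}. For $\kappa\ne0$, it
gives the convolutions of decaying modes.

The theorem concerns the semiclassical regime, in which these formulas were
derived. Reference~\cite{ADMR} also reports numerical agreement at times of order
$D$ and beyond, and quotes a plateau formula based on a second saddle point. We
do not prove those extensions. Equation~\eqref{exact}, however, used only
symmetry and holds for all $t$ and $\gamma$. The long-time average of $K_k$ is
$\E\sum_\alpha\av{\Pi_\alpha\sigma_k}^2$, where the $\Pi_\alpha$ are the spectral
projectors of $U$. Up to $O(D^{-2})$, the time-averaged correction is therefore
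fixed by the mean squared polarization of the qubit in the Floquet eigenspaces.
This gives a precise form to the interpretation of Ref.~\cite{ADMR} in terms of
non-uniform stationary states.

\section*{Supplemental Material}

\subsection*{The Laplacian: proof of Lemma 1}

We use the Peter--Weyl theorem and the formula for the Casimir
eigenvalues~\cite{Faraut}. A polynomial on $\mathrm U(n)$ is an orthogonal sum
$f=\sum_mf_m$, where $f_m$ is a combination of matrix elements of the irreducible
representation with highest weight $m=(m_1\ge\dots\ge m_n)\in\mathbb Z^n$. One
has $f_0=\E_uf$ and
\[
\E_u|\nabla f|^2=\sum_mc_m\,\E_u|f_m|^2,\qquad
c_m=\sum_{r=1}^nm_r(m_r+n+1-2r).
\]
Put $|m|=\sum_r|m_r|$. If $f_m\ne0$, then $m$ is a weight of a tensor product of
at most $\ell$ factors $u$ or $\bar u$, and $\sum_rm_r=q$. Hence
$|q|\le|m|\le\ell$.

A nonzero $m_r$ contributes $|m_r|(n+|m_r|+1-2r')$ to $c_m$, where $r'=r$ if
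$m_r>0$ and $r'=n+1-r$ if $m_r<0$. Because $m$ is ordered, both $r'$ and $|m_r|$
lie between $1$ and $|m|$. Therefore
\[
(n-2\ell)\,|m|\le c_m\le(n+2\ell)\,|m| .
\]
For $m\ne0$ this gives $c_m\ge\frac n2\max(|q|,1)$, which proves (a). If
$q=\ell$, then $|m|=\ell$ for every component, which proves
(b).\hfill$\square$

\subsection*{Integration by parts: proof of Lemma 2}

\textit{Fluctuations of words.} A \emph{word} $w$ of length $\ell$ is a product
of $\ell$ factors $U^{\pm1}$ and any number of Pauli matrices. Its charge $q$ is
the sum of the exponents. The mean $\E w$ is a qubit operator by
Eq.~\eqref{sym}, and $\E_uw=0$ if $q\ne0$. We claim that for $\ell\le n/4$,
\begin{equation}\label{var}
\E\|\PP w-\E w\|^2=O\!\left(\frac{\ell^2}{n^2\max(|q|,1)}\right).
\end{equation}
The left side is $\sum_\lambda\operatorname{Var}\av{\sigma_\lambda w}$, and
$\sigma_\lambda w$ is again a word, so it suffices to bound
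$\operatorname{Var}\av w$. By Eq.~\eqref{der}, $\partial_{\mu\nu}\av w$ is a sum
of $\ell$ terms $\pm\av{E_{\mu\nu}\tilde w}$, where $\tilde w$ is a cyclic
rotation of $w$ and hence unitary. Equation~\eqref{units} gives
$|\nabla\av w|\le\ell/\sqrt n$, and Lemma~1(a) gives the required bound at fixed
$W$.

It remains to add the variance of $\E_u\av w$ over $W$, which vanishes unless
$q=0$. Since $\|e^{-iH}-e^{-iH'}\|\le\|H-H'\|$, this function is
$\ell/\sqrt n$-Lipschitz in the Euclidean norm of the entries of $W$. The
Gaussian Poincar\'e inequality~\cite{BLM} states that a real $L$-Lipschitz
function of independent real Gaussians of variance $s^2$ has variance at most
$s^2L^2$. Applied to the real and imaginary parts with $s^2=\gamma/2n$, it gives
at most $\gamma\ell^2/n^2$. This proves Eq.~\eqref{var}.

\medskip
\textit{Cutting the evolution in two.} Let $t=a+b$ with $a,b\ge1$. By cyclicity
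of the trace, $\av{\sigma_\lambda T_t\cdots T_1(\sigma_\kappa)}=\av{YR}$, where
\[
Y=x_bU\cdots x_1U\,\sigma_\kappa\,U^\dagger y_1\cdots U^\dagger y_b,\qquad
R=U^\dagger y_{b+1}\cdots U^\dagger y_t\,\sigma_\lambda\,x_tU\cdots x_{b+1}U .
\]
Expand the identity $\sum_{\mu\nu}\E\,\partial_{\mu\nu}\av{E_{\nu\mu}YR}=0$ using
Eqs.~\eqref{der} and \eqref{units}. The result is a Schwinger--Dyson equation, of
the kind used in Refs.~\cite{PV,Hastings}:
\begin{equation}\label{SD}
\sum_{YR=ww'}\pm\,\E\av{(\PP w)(\PP w')}=0 .
\end{equation}
The word $YR$ is cut immediately after each $U$, with sign $+$, and immediately
before each $U^\dagger$, with sign $-$. From left to right, the charge $q$ of $w$
takes the values
\[
1,\dots,b;\qquad b,\dots,1;\qquad 0,\dots,1-a;\qquad 1-a,\dots,0 .
\]
So each value occurs twice. The two cuts with $q=0$ contribute
$-\E\av{(\PP Y)(\PP R)}$ and $+\E\av{YR}$.

At every other cut, $w$ and $w'$ have charges $\pm q\ne0$, mean zero, and lengths
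at most $2t\le n/4$. By Eq.~\eqref{var} and the Cauchy--Schwarz inequality, such
a term is $O(t^2/(n^2|q|))$. These terms sum to $O(\epsilon_t)$. In the same way,
$\E\av{(\PP Y)(\PP R)}=\av{(\E Y)(\E R)}+O(t^2/n^2)$. Thus Eq.~\eqref{SD} reads
$\E\av{YR}=\av{(\E Y)(\E R)}+O(\epsilon_t)$. As this holds for all sixteen pairs
$\lambda,\kappa$, we have on the qubit operators
\begin{equation}\label{cut}
\E(T_t\cdots T_1)=\E(T_t\cdots T_{b+1})\,\E(T_b\cdots T_1)+O(\epsilon_t).
\end{equation}

\medskip
\textit{Halving.} Let $e_t$ be the norm of the error in Lemma~2, maximized over
the $x_s,y_s$. Clearly $e_1=0$. Each $T_s$ is an isometry for $\|\cdot\|$, so all
the averaged maps are contractions. Equation~\eqref{cut} therefore gives
$e_t\le e_a+e_b+C\epsilon_t$ with an absolute constant $C$. For $t\ge2$, choose
$a=\lceil t/2\rceil$ and $b=\lfloor t/2\rfloor$. Then
$\epsilon_a+\epsilon_b\le\frac59\epsilon_t$, and induction gives
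$e_t\le\frac94C\epsilon_t$.\hfill$\square$

\subsection*{Weak coupling}

Since $u$ commutes with $\sigma_\lambda$, in an eigenbasis of $H$ with
eigenvalues $h_\alpha$ we have
\[
\eta_\lambda=\E\av{\sigma_\lambda e^{-iH}\sigma_\lambda e^{iH}}
=\frac1D\,\E\sum_{\alpha\beta}|(\sigma_\lambda)_{\alpha\beta}|^2
\cos(h_\alpha-h_\beta).
\]
Use $0\le\cos x-1+x^2/2\le x^4/24$. The quadratic term contributes
$-\E\av{H^2}+\E\av{\sigma_\lambda H\sigma_\lambda H}$. This equals
$-\gamma_\lambda$, because $\E\av{H^2}=\gamma$, $\sigma_3H\sigma_3=-H$, and, for
$\lambda=1,2$, $\E W^2=0$. For the remainder, note that
$(h_\alpha-h_\beta)^4\le8(h_\alpha^4+h_\beta^4)$ and that the matrix
$|(\sigma_\lambda)_{\alpha\beta}|^2$ is doubly stochastic. Wick's rule gives
$\E\av{H^4}=2\gamma^2$, so
\[
0\le\eta_\lambda-(1-\gamma_\lambda)\le\tfrac23\E\av{H^4}=\tfrac43\gamma^2 .
\]
This proves Eq.~\eqref{eta}.

For $k\ne0$ and $\gamma\le1/4$, both $\eta_k$ and $e^{-\gamma_k}$ lie in
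$[0,1-\gamma/2]$, and they differ by $O(\gamma^2)$. Hence
\[
\sum_{s\ge0}|\eta_k^s-e^{-\gamma_ks}|
\le O(\gamma^2)\sum_{s\ge1}s(1-\gamma/2)^{s-1}=O(1).
\]
Replacing one factor at a time, we conclude that for all $\lambda,\kappa$,
\begin{equation}\label{cont}
\sum_{s=0}^{t-1}\eta_\lambda^{\,t-s}\eta_\kappa^{\,s}
=\int_0^te^{-\gamma_\lambda(t-s)-\gamma_\kappa s}\,ds+O(1).
\end{equation}
Passing from the sum to the integral costs at most $1$, since the integrand is
monotone with values in $[0,1]$.

\end{document}
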